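\documentclass[journal,a4paper,12pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\begin{document}

\title{Sharp Input Thresholds for Algebraic Criteria of Controllability and Near-controllability of Discrete-time Bilinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, for every dimension $n\geq 2$ and number of inputs $m$, whether controllability of discrete-time bilinear systems can be characterized by finitely many polynomial conditions on the coefficients. The systems are real and homogeneous, with unconstrained inputs and linearly independent coefficient matrices, and $m\geq 2$ if there is no drift. Such a criterion exists if and only if $m>n(n-1)/2$ with drift, and $m>(n-1)(n-2)/2+1$ without drift. For near-controllability the thresholds are $(n-1)^2$ and $(n-1)(n-2)$. Above the thresholds, explicit necessary and sufficient conditions are given. At or below them, the property is not definable in any o-minimal structure. The two-dimensional single-input controllability problem is also solved, by a variational criterion that cannot be replaced by an algebraic one.
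\end{abstract}

\section{Introduction}

Controllability of a linear system is decided by the Kalman rank test. A lasting aim in the theory of bilinear systems [1] is to find a test of the same nature, that is, a finite list of algebraic conditions on the coefficient matrices. In discrete time the systems in question are
\begin{equation}
x(k+1)=\Big(A+\sum_{i=1}^{m}u_i(k)B_i\Big)x(k) \tag{1}
\end{equation}
and, without drift,
\begin{equation}
x(k+1)=\Big(\sum_{i=1}^{m}u_i(k)B_i\Big)x(k), \tag{2}
\end{equation}
where $x(k)\in\R^n$, $n\geq 2$ and $u_i(k)\in\R$. The coefficient matrices are real and assumed linearly independent. We take $1\leq m\leq n^2-1$ in (1) and $2\leq m\leq n^2$ in (2). With one input, (2) reaches only countably many lines from each state.

Criteria are known for special classes, such as single-input systems with a control matrix of rank one [2], [3]. Near-controllability has likewise been characterized for special classes [4]. Tie [5] obtained algebraic criteria for both properties for all systems with $n=2$ and $m\geq 2$. He left open the case $n=2$, $m=1$, and asked what happens in higher dimensions. Further sufficient conditions in dimension two were given in [6]. In continuous time, the planar single-input problem has a complete solution [7], and near-controllability has recently been studied by Lie-algebraic methods [8].

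In this paper we find exactly how far the results of [5] can be extended. For given $n$ and $m$, an algebraic criterion exists \emph{if and only if} $m$ satisfies the inequality in the following table.
\begin{center}
\begin{tabular}{l|c|c}
 & Controllability & Near-controllability\\ \hline
System (1) & $m>n(n-1)/2$ & $m>(n-1)^2$\\
System (2) & $m>(n-1)(n-2)/2+1$ & $m>(n-1)(n-2)$
\end{tabular}
\end{center}
When the inequality holds we give the criterion, and no matrix needs to be invertible (Theorems 1 and 4). When it fails there is no finite criterion, even if exponentials, logarithms and analytic functions on compact boxes are allowed in it (Theorems 3 and 5). For $n=2$, the inequalities select precisely the cases solved in [5]. The remaining planar case is settled by Theorem 2, where controllability is governed by the ground-state energy of a chain of Frenkel--Kontorova type.

Several ideas are borrowed. Lemma 1 is a version of Atkinson's theorem on spaces of matrices of bounded rank [9], in the dual setting developed by de Seguins Pazzis [10]. The proof of Lemma 4 uses the non-crossing property of ground states [11], effective potentials [12] and the anti-integrable limit [13]. The index argument for Lemma 6 is an elementary case of the theory of flag types of semigroups [14]. The closest earlier impossibility result known to us is Kozyakin's theorem that stability under arbitrary switching is not semialgebraic [15]. The related Sturmian optimizers and devil's staircases are studied in [16], [17]. Those works concern the growth of products from a finite set of matrices, whereas here the matrices fill an affine space and the property is exact controllability.

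Section II treats controllability and Section III treats near-controllability. Examples and conclusions follow in Sections IV and V. Two longer proofs are in the Appendix.

\section{Controllability}

\textbf{Definition 1.} A system is \emph{controllable} if every state in $\R^n_*=\R^n\setminus\{0\}$ can be steered to every state in $\R^n_*$ in a finite, positive number of steps.

\textbf{Definition 2.} For fixed $n$ and $m$, a property of system (1) or (2) has an \emph{algebraic criterion} if the tuples of coefficient matrices having the property form a semialgebraic set.

We use the following standard facts [18]. A set described by polynomial equations and inequalities, logical connectives and real quantifiers is semialgebraic. Thus Definition 2 covers rank tests and tests on common eigenvectors. A dense semialgebraic subset of $\R^d$ contains the complement of a proper algebraic subset. The dimension of a semialgebraic set is at most that of its projection plus the largest dimension of a fibre. The word \emph{generic} will mean outside a proper algebraic subset.

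A set or function is called \emph{tame} if it is definable in some o-minimal expansion of the real field [19]. This includes the semialgebraic sets, and also the sets whose descriptions use the exponential and restricted analytic functions [20]. Anything defined from a tame set by polynomial conditions and quantifiers is tame. A tame function on an interval is $C^2$ outside a finite set [19, Ch.~7].

Put $A=0$ for system (2), and let $\cB=\operatorname{span}\{B_1,\ldots,B_m\}$ and $\cM=A+\cB$. Write $\cM^l$ for the set of products of $l$ members of $\cM$, and
\[
\cM\R^n=\{Mx: M\in\cM,\ x\in\R^n\},\qquad \Gamma_l=\{(x,y): y\in\cM^lx\}.
\]
A state $\xi$ satisfies the \emph{rank condition at horizon $l$} if, for $x(0)=\xi$, the map from the input sequence in $\R^{ml}$ to $x(l)$ has a derivative of rank $n$ somewhere. By Sard's theorem, this holds exactly when $\cM^l\xi$ has interior points.

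For a space $\cB$ of linear maps $X\to W$ and a subspace $U\subseteq W$, let $\cB_U$ consist of the members of $\cB$ with range in $U$. We call $U\neq\{0\}$ \emph{actuated} if $\cB_Ux=U$ for some $x$, and hence for generic $x$. We begin with three lemmas.

\textbf{Lemma 1.} Suppose that $\cB$ has no actuated subspace, and let $d=\dim W$.

(a) $\dim\cB\leq\binom d2$.

(b) If $X=W=\R^d$ and $\dim\cB\geq\binom{d-1}{2}+2$, then $d\geq 3$ and there is an invertible $G$ such that $\cB x=\{y: x^TGy=0\}$ for generic $x$.

\textbf{Proof.} (a) We use induction on $d$, the case $d=0$ being trivial. Choose $x$ so that $U=\cB x$ has the largest possible dimension $r$. Since $W$ is not actuated, $r\leq d-1$. Let $\mathcal N=\{B\in\cB:Bx=0\}$, and choose $C_1,\ldots,C_r\in\cB$ such that the $C_ix$ span $U$.

If $B\in\mathcal N$ and $By\notin U$, then the $r+1$ vectors $C_i(x+ty)$ and $B(x+ty)=tBy$ are independent for small $t\neq 0$. This is impossible, so $\mathcal N\subseteq\cB_U$. The hypothesis passes to subspaces of $\cB$, and induction gives
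\begin{equation}
\dim\cB\leq r+\binom r2=\binom{r+1}{2}. \tag{3}
\end{equation}

(b) By (3), we have $d\geq 3$ and $r=d-1$. Hence $\dim\mathcal N\geq\binom{d-2}{2}+1$. Applying (3) to $\mathcal N$ gives $\dim\mathcal Ny\geq d-2$ for some $y$. Therefore the map $B\mapsto(Bx,By)$ has rank at least $2d-3$ for generic $(x,y)$.

By Cramer's rule there is a nonzero row $p(x)$ of homogeneous polynomials of one degree $\delta$, without a common factor, such that $p(x)Bx\equiv 0$ for all $B\in\cB$. Their common complex zeros have codimension at least two. So for generic $(x,y)$ the entries of $p(\alpha x+\beta y)$, as forms in $\alpha,\beta$, have no common projective zero. Their span then contains two coprime forms $f,g$. The linear map
\[
(a,b)\in\R^{2d}\ \longmapsto\ p(\alpha x+\beta y)(\alpha a+\beta b)
\]
vanishes on all pairs $(Bx,By)$, so its rank is at most three. Its range contains $\alpha f,\beta f,\alpha g,\beta g$, which are independent if $\delta\geq 2$. Thus $\delta\leq 1$.

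If $\delta=0$, all members of $\cB$ have range in one hyperplane, contrary to (a). Hence $p(x)=x^TG$, and every $GB$ is skew-symmetric. Let $j\geq 1$ be the rank of $G$. The map $B\mapsto GB$ has kernel $\cB_{\ker G}$, and its values are skew-symmetric matrices with range in that of $G$. So $\dim\cB\leq\binom{d-j}{2}+\binom j2$, which forces $j=d$. $\square$

\textbf{Lemma 2.} Let $\cM=A+\cB$ be any affine space of matrices with $\cM\R^n$ dense. Let $U$ be actuated, let $S$ be the smallest $\cM$-invariant subspace containing $U$, and let $r=\dim S$. If $\Gamma_l$ is dense for the system induced on $\R^n/S$, then $\Gamma_{l+r^2}$ is dense for the original system.

\textbf{Proof.} Put $N=r^2$. For $M_1,M_2,\ldots\in\cM$, set $W_0=\{0\}$ and
\[
W_j=U+M_1U+\cdots+M_1\cdots M_{j-1}U.
\]
We first show that, for generic $(M_1,\ldots,M_N)$,
\begin{equation}
M_1\cdots M_NS\subseteq W_N. \tag{4}
\end{equation}
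Let $w_j\leq w_j'\leq r$ be the maximal, hence generic, dimensions of $W_j$ and of $W_j+M_1\cdots M_jS$. Suppose $w_j<w_j'$. For a generic tuple, some linear form vanishes on $W_j$ but not on $M_1\cdots M_jS$. Since $S$ is spanned by the sets $\cM^iU$ with $0\leq i<r$, the tuple can be prolonged so that this form does not vanish on $W_{j+r}$. Thus $w_{j+r}>w_j$. It follows that $w_j=w_j'$ for some $j\leq N$. Then generically $M_1\cdots M_NS\subseteq M_1\cdots M_jS\subseteq W_j$, which proves (4).

Consider the relaxed system $x(k+1)=M(k)x(k)+v(k)$, with $M(k)\in\cM$ and $v(k)\in U$. By continuity, $\cM^k\R^n$ is dense for every $k$. So for a generic initial state and generic $M(k),v(k)$, a relaxed trajectory of given length satisfies $\cB_Ux(k)=U$ at every step. Such a trajectory is a trajectory of the original system. It is therefore enough to prove density for the relaxed system.

Let $O_1,O_2$ be nonempty open sets. Choose a tuple satisfying (4) and a nonempty open set $O$ with $M_1\cdots M_NO\subseteq O_2$. By the hypothesis on the quotient, some state of $O_1$ is steered in $l$ steps to a state $z+z'$ with $z\in O$ and $z'\in S$. Now apply $M_N,\ldots,M_1$ in turn. By (4), the additive inputs can be chosen to cancel $M_1\cdots M_Nz'$, and the final state lies in $O_2$. $\square$

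Starting from system (1) or (2), factor out the invariant subspace generated by an actuated subspace, and repeat as long as an actuated subspace exists. We call the result a \emph{residual system}. Let $d\geq 0$ be its dimension and $\bar m$ the dimension of its space of control matrices. The members of $\cB$ that induce zero have range in a fixed subspace of dimension $n-d$. Together with Lemma 1(a), this gives
\begin{equation}
m\leq n(n-d)+\bar m,\qquad \bar m\leq\binom d2. \tag{5}
\end{equation}

\textbf{Lemma 3.} Let $\cM\R^n$ be dense. Suppose that either $d=0$, or the system is (2) and $\bar m\geq\binom{d-1}{2}+2$. Then there is a proper algebraic set $Z$ such that any state outside $Z$ can be steered to any state outside $Z$ in $2n^2$ steps. Every state outside $Z$ satisfies the rank condition at horizon $n^2$.

\textbf{Proof.} If $d=0$, then $\Gamma_0$ is trivially dense for the residual system. In the other case we show that its $\Gamma_2$ is dense. Take $G$ from Lemma 1(b), and an algebraic hypersurface $Y$ outside which the formula there holds. Given $x,y\in\R^d$, there is $z\neq 0$ with $x^TGz=z^TGy=0$, since $d\geq 3$. As $Y$ contains only finitely many hyperplanes, we can choose $z'\notin Y$ near $z$ with $(Gz')^\perp\not\subseteq Y$. Then choose $x'\notin Y$ near $x$ and $y'$ near $y$ with $x'^TGz'=z'^TGy'=0$. The sequence $x',z',y'$ is a trajectory.

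Density of $\cM\R^n$ passes to quotients. Repeated use of Lemma 2 therefore makes $\Gamma_l$ dense for some $l\leq n^2$, and then $\Gamma_{n^2}$ is dense too. So $\Gamma_{n^2}\supseteq\{f\neq 0\}$ for a nonzero polynomial $f(x,y)$. Let $Z$ consist of the states $x$ with $f(x,\cdot)\equiv 0$ or $f(\cdot,x)\equiv 0$. For $\xi,\eta\notin Z$, a generic $z$ satisfies $f(\xi,z)f(z,\eta)\neq 0$. This proves both assertions. $\square$

\textbf{Theorem 1.} Consider system (1) with $m>\binom n2$, or system (2) with $m>\binom{n-1}{2}+1$. The system is controllable if and only if

(i) $\cM\R^n=\R^n$, and

(ii) every $\xi\in\R^n_*$ satisfies the rank condition at some horizon $l\leq 4^n$.

\textbf{Proof.} Controllability implies (i). Each of controllability and (ii) excludes invariant subspaces other than $\{0\}$ and $\R^n$, so that $d=0$ or $d=n$. For system (1), $d=n$ contradicts (5). Hence Lemma 3 applies in both directions of the proof.

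Suppose the system is controllable. The states that fail the rank condition at horizon $n^2$ form a set $E\neq\R^n$. It is the common zero set of a space $F_0$ of forms of degree $n$, spanned by Jacobian minors. Let $F_{j+1}$ be spanned by $F_0$ and the forms $f\circ M$ with $f\in F_j$ and $M\in\cM$. This increasing chain is constant after its first equality, and forms of degree $n$ span a space of dimension $\binom{2n-1}{n}$. So a state that can leave $E$ can do so within $\binom{2n-1}{n}$ steps. Since $n^2+\binom{2n-1}{n}\leq 4^n$, (ii) follows.

Conversely, assume (i) and (ii), and take $Z$ from Lemma 3. By (ii), every nonzero state can leave $Z$. The states all of whose trajectories stay in $Z$ up to time $T$ form a decreasing chain of algebraic sets, which must stabilize. So there is one $T\geq 1$ such that every nonzero state can leave $Z$ within $T$ steps.

It remains to show that every $\eta\neq 0$ is reached from outside $Z$. Suppose that $\eta$ is not. Put $l=(n+1)T$, and let $D\subseteq\R^n\times\R^{ml}$ be the set of initial states and input sequences whose trajectory lies in $Z\setminus\{0\}$ at times $0,\ldots,l$. Split the inputs into $n+1$ blocks of length $T$. Given the initial state and the earlier blocks, each block is confined to a proper algebraic subset of $\R^{mT}$. Hence
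\[
\dim D\leq n+(n+1)(mT-1)=ml-1.
\]
Among the products of members of $\cM$ whose range contains $\eta$, choose $g$ of least rank. By (i), the range of $gh$ contains $\eta$ for some $h\in\cM^l$. By minimality, $gh$ has the same rank as $g$. This equality of ranks, and hence of ranges, then holds for a generic input sequence of length $l$. Each such sequence thus produces a trajectory that can be continued to $\eta$, and this trajectory lies in $Z\setminus\{0\}$. So $\dim D\geq ml$, a contradiction. $\square$

We turn to the smallest case not covered by Theorem 1, namely
\begin{equation}
x(k+1)=(A+u(k)B)x(k),\qquad x(k)\in\R^2. \tag{6}
\end{equation}
Put
\[
q(x)=\det[Ax\ \ Bx],\qquad \mu(x,y)=\frac{q(x)}{\det[y\ \ Bx]}.
\]
When the denominator is nonzero, Cramer's rule shows that $\mu(x,y)y$ is the unique multiple of $y$ reached from $x$ in one step. The form $q$ is definite exactly when all nontrivial real combinations of $A$ and $B$ are invertible. In that case define
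\begin{equation}
\gamma(A,B)=\inf\Big(\prod_{k=0}^{N-1}|\mu(x_k,x_{k+1})|\Big)^{1/N}, \tag{7}
\end{equation}
where the infimum is over $N\geq 1$ and all cycles $x_0,\ldots,x_N=x_0$ with nonzero denominators. Rescaling the individual vectors of a cycle does not change the product.

\textbf{Theorem 2.} System (6) is controllable if and only if

(i) $A,B$ have no common real eigenvector,

(ii) there is no real basis in which both $A$ and $B$ have zero diagonal, and

(iii) either $q$ is not definite, or $\gamma(A,B)<1$.

\textbf{Proof.} If (i) or (ii) fails, a line or a union of two lines is invariant. If $q$ is definite, a trajectory from $\xi$ to $\xi/2$ yields a cycle with product $1/2$. This proves necessity.

Assume (i)--(iii). By [5, Lemma 1], $q\not\equiv 0$ whenever $A,B$ are independent and satisfy (i). If $B$ is singular, write $B=bc^T$. Let $\Omega$ be the set where $q\neq 0$, with the line $\R b$ removed in the singular case. For $x,y\in\Omega$ and generic $z$, the state $x$ is steered in two steps to $f(z)y$, where
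\[
f(z)=\mu(x,z)\mu(z,y)=\frac{q(x)q(z)}{\det[z\ \ Bx]\,\det[y\ \ Bz]}\neq 0.
\]
So every state of $\Omega$ reaches a nonzero multiple of every other.

Fix generic $x,y$, and regard $f$ as a function of the direction of $z$. If $B$ is invertible, $f$ has a simple pole at $Bx$, and it has a real zero unless $q$ is definite. If $B=bc^T$, then $f$ is a nonzero multiple of $\det[Az\ \ b]/\det[z\ \ b]$. By (i), $\det[Ab\ \ b]\neq 0$, so $f$ has a simple pole at $b$ and a zero at some $z_0\notin\R b$.

The numbers $\lambda\neq 0$ such that $x$ reaches $\lambda x$ form a multiplicative semigroup. Because of the simple pole, it contains all numbers of sufficiently large modulus. It also contains a number of modulus less than one. If $q$ is not definite, this comes from the zero of $f$. If $q$ is definite, go from $x$ to a cycle with product less than one, run through it many times, and return. The semigroup is therefore $\R\setminus\{0\}$, and every state of $\Omega$ reaches every other.

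Next, every $\xi\neq 0$ reaches $\Omega$. If $q(\xi)\neq 0$, one step suffices. Otherwise, by (i), $A\xi$ and $B\xi$ span a line $L'\neq\R\xi$, and $\xi$ reaches a nonzero point of $L'$. If $q$ vanishes on $L'$ too, we pass in the same way to a line $L''\neq L'$. By (ii), $L''\neq\R\xi$. Since $q$ vanishes on at most two lines, it does not vanish on $L''$.

Finally, let $\eta\neq 0$. If $\det[\eta\ \ Bz]\not\equiv 0$, then $\eta$ is reached from a multiple of a generic $z\in\Omega$. Otherwise $B=bc^T$ and $\eta\in\R b$. The vectors $Az_0$ and $Bz_0$ lie in $\R b$, and by (i) they are not both zero. So $\eta$ is reached from a multiple of $z_0$, which is itself reached from $\Omega$. $\square$

The next lemma shows that (7) has no closed form in the sense of tameness. It is proved in the Appendix.

\textbf{Lemma 4.} There are $\varepsilon,s_0\in(0,1)$ such that, for
\[
A_s=\begin{bmatrix}-2s&1\\-1/\varepsilon&0\end{bmatrix},\qquad B=\begin{bmatrix}\varepsilon&0\\0&1\end{bmatrix},
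\]
uncountably many points of $(-s_0,s_0)$ have no neighbourhood on which $s\mapsto\gamma(A_s,B)$ is $C^2$.

Here $q(x)=x_1^2-2sx_1x_2+x_2^2$ is definite. To carry this example to higher dimensions, let $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. For a $2\times 2$ matrix $Q$ with $\det Q>0$, put
\begin{equation}
\rho(Q)=\frac{1}{\gamma(Q^{-1},Q^{-1}J)}=\sup\Big(\prod_{k=0}^{N-1}|e_k^TQe_{k+1}|\Big)^{1/N}, \tag{8}
\end{equation}
the supremum being over cycles of unit vectors. Fix independent skew-symmetric $n\times n$ matrices $K_i$ with $K_1=J\oplus 0_{n-2}$. For invertible $R$, consider the systems
\begin{align}
x(k+1)&=R^{-1}\Big(I+\sum_{i=1}^{m}u_i(k)K_i\Big)x(k), && 1\leq m\leq\tbinom n2, \tag{9}\\
x(k+1)&=R^{-1}\Big(u_m(k)I+\sum_{i=1}^{m-1}u_i(k)K_i\Big)x(k), && 2\leq m\leq\tbinom{n-1}{2}+1. \tag{10}
\end{align}
In (10), where $n\geq 3$, the $K_i$ are chosen with zero last row and column. Put $\hat Q=Q\oplus 0_{n-2}$ for (9), and $\hat Q=Q\oplus 0_{n-3}\oplus 1$ for (10). We call a system \emph{trapped} if it has a forward invariant set such that both the set and its complement have interior points.

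\textbf{Lemma 5.} If $\rho(Q)<1$, then (9) and (10) are trapped for all invertible $R$ sufficiently near the respective $\hat Q$.

\textbf{Proof.} Write $\rho=\rho(Q)$, and let $Q_0=Q\oplus 0$ in any dimension. For unit vectors $e_k$ and $\Pi_k=e_ke_k^T$,
\[
\|\Pi_1Q_0\cdots\Pi_NQ_0\|\leq\|Q\|\prod_{k=1}^{N-1}|e_k^TQ_0e_{k+1}|\leq C\rho^N.
\]
For the last inequality, replace the $e_k$ by their normalized projections onto the plane. Then close the chain to a cycle with one more unit vector, and use (8). Since $Q$ is invertible, this vector can be chosen to keep the two new factors above a fixed positive constant. As in [21], the supremum
\[
\|x\|_*=\sup_{N\geq 0,\ \Pi_1,\ldots,\Pi_N}\rho^{-N}\|\Pi_1Q_0\cdots\Pi_NQ_0x\|
\]
is a norm, and $\|\Pi Q_0\|_*\leq\rho$ for every orthogonal projection $\Pi$ of rank one.

If $K$ is skew-symmetric and $w=(I+K)^{-1}z$, then $w^Tz=w^Tw$. So $w$ is the orthogonal projection of $z$ onto $\R w$. Hence the matrices $(I+K)^{-1}$ are uniformly bounded, and $\|(I+K)^{-1}Q_0\|_*\leq\rho$.

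For (9) with $R$ near $\hat Q$, we obtain $\|(I+K)^{-1}R\|_*\leq 1$ for all $K$. So the set $\{\|x\|_*\geq 1\}$ is invariant. For (10), write $x=(x',x_n)$ and use the norm in dimension $n-1$. For $R$ near $\hat Q$, all the matrices $(I+K)^{-1}R$ map the open cone $\{\|x'\|_*<|x_n|\}$ into itself. Its closed complement is then invariant under (10) for $u_m\neq 0$, and by continuity also for $u_m=0$. $\square$

\textbf{Lemma 6.} If $\rho(Q)>1$, then for each of (9) and (10) there are invertible $R$, arbitrarily near $\hat Q$, for which the system is controllable.

The proof is in the Appendix.

\textbf{Lemma 7.} For (9) or (10), let $\mathcal C$ be a set of invertible matrices which contains every $R$ giving a controllable system and no $R$ giving a trapped one. Then $\mathcal C$ is not tame.

\textbf{Proof.} Let $\mathcal D$ be the set of $Q$ with $\det Q>0$ for which $\hat Q$ lies in the closure of $\mathcal C$. By Lemmas 5 and 6, $\{\rho>1\}\subseteq\mathcal D\subseteq\{\rho\geq 1\}$. Therefore
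\[
1/\rho(Q)=\inf\{t>0: tQ\in\mathcal D\}.
\]
If $\mathcal C$ were tame, $\rho$ would be tame.

In Lemma 4, $A_s^{-1}B$ has nonreal eigenvalues. So in a suitable basis it is a nonreal element $\zeta$ of $\R I+\R J\cong\mathbb C$. If $\zeta_0$ is the point of the line $I+\R\zeta$ nearest to zero, this line equals $\zeta_0(I+\R J)$. Since $\det A_s>0$, the line $A_s+\R B$ is thus similar to $Q^{-1}(I+\R J)$ for some $Q$ with $\det Q>0$. This relation between $s$ and $Q$ is semialgebraic. By the one-step meaning of $\mu$, it implies $\gamma(A_s,B)=1/\rho(Q)$. So $s\mapsto\gamma(A_s,B)$ would be tame, contrary to Lemma 4. $\square$

\textbf{Theorem 3.} Controllability of system (1) has an algebraic criterion if and only if $m>n(n-1)/2$. Controllability of system (2) has one if and only if $m>(n-1)(n-2)/2+1$. In all other cases the set of controllable systems is not tame.

\textbf{Proof.} The conditions of Theorem 1 involve finitely many polynomials and real quantifiers, so they are semialgebraic. For the remaining $m$, apply Lemma 7 to the set of $R$ for which (9) or (10) is controllable. This set would be tame if the set of all controllable systems were. $\square$

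\textbf{Remark 1.} The negative part of Theorem 3 concerns criteria valid for all systems with the given $n$ and $m$. It leaves room for algebraic criteria on subclasses, and it does not assert algorithmic undecidability. In the plane the difficulty is confined to the open set of pairs with $q$ definite, since Theorem 2 is algebraic elsewhere.

\section{Near-controllability}

\textbf{Definition 3 ([4], [5]).} A system is \emph{nearly controllable} if there are sets $\mathcal E,\mathcal F$ of Lebesgue measure zero such that every state outside $\mathcal E$ can be steered to every state outside $\mathcal F$ in a finite, positive number of steps.

A trapped system is not nearly controllable. On the other hand, a nearly controllable system may have proper invariant subspaces, so the systems (9) and (10) can occur as quotients of larger ones. This is why the thresholds change.

\textbf{Theorem 4.} Consider system (1) with $m>(n-1)^2$, or system (2) with $m>(n-1)(n-2)$. The system is nearly controllable if and only if

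(i) $\cM\R^n$ is dense in $\R^n$, and

(ii) some state satisfies the rank condition at horizon $n^2$.

In that case one can take $\mathcal E=\mathcal F$ to be a proper algebraic set, and $2n^2$ steps suffice.

\textbf{Proof.} Take a residual system. If $d=1$, then $\bar m=0$ by (5). If $d=2$ and there is no drift, then $\bar m\leq 1$, so the residual system reaches only countably many lines from each state. In both cases every reachable set of the original system lies in countably many affine hyperplanes. Then near-controllability and (ii) both fail.

In all other cases the residual system is as required in Lemma 3. Indeed, for system (1), $d\geq 2$ would give
\[
m\leq n(n-d)+\binom d2\leq n(n-2)+1=(n-1)^2.
\]
For system (2), $d\geq 3$ and $\bar m\leq\binom{d-1}{2}+1$ would give
\[
m\leq n(n-d)+\binom{d-1}{2}+1\leq n(n-3)+2=(n-1)(n-2).
\]
By Lemma 3, (i) now implies near-controllability in the stated form, as well as (ii). Conversely, near-controllability implies (i). $\square$

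\textbf{Theorem 5.} Near-controllability of system (1) has an algebraic criterion if and only if $m>(n-1)^2$. Near-controllability of system (2) has one if and only if $m>(n-1)(n-2)$. In all other cases the set of nearly controllable systems is not tame.

\textbf{Proof.} Theorem 4 gives the criteria. For the values of $m$ allowed in (9) and (10), Lemma 7 applies directly to the set of $R$ giving a nearly controllable system.

For the remaining values, put $(d,m_0)=(2,1)$ for system (1) and $(d,m_0)=(3,2)$ for system (2). Then
\[
n-d\leq m-m_0\leq n(n-d).
\]
Write the state as $(z,w)\in\R^d\times\R^{n-d}$. Take (9) or (10) in dimension $d$ with $m_0$ inputs, and pad its matrices with zeros. Add $m-m_0$ fixed independent control matrices with range in $\{0\}\times\R^{n-d}$. Include among them the maps $(z,w)\mapsto(0,z_1b_j)$, where the $b_j$ form a basis of $\R^{n-d}$.

If the small system is trapped, so is the large one. Suppose the small system is controllable, and note that $R^{-1}$ is one of its transition matrices. Then any $(z,w)$ with $z\neq 0$ can be steered to any $(z',w')$ with $(Rz')_1\neq 0$. Indeed, steer the first component to $Rz'$, and then apply $R^{-1}$ while the added inputs set the second component to $w'$. So the large system is nearly controllable. Lemma 7 therefore applies to the set of $R$ for which the large system is nearly controllable. $\square$

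\textbf{Remark 2.} For rational coefficients, the conditions of Theorems 1 and 4 can be decided by quantifier elimination. No claim of efficiency is made.

\section{Examples}

\textbf{Example 1.} Consider $x(k+1)=Q^{-1}(I+u(k)J)x(k)$ with $\det Q>0$. The form $q$ is definite, which implies (i) and (ii) of Theorem 2. So the system is controllable exactly when $\rho(Q)>1$. By (8),
\[
\max_{\|e\|=1}|e^TQe|\leq\rho(Q)\leq\|Q\|.
\]
For symmetric $Q$ the bounds coincide, and the criterion is $\|Q\|>1$. For general $Q$, Lemma 7 shows that no tame condition can take its place.

\textbf{Example 2.} Consider
\[
x(k+1)=\begin{bmatrix}u_1(k)&u_2(k)&u_3(k)\\1&0&0\\u_4(k)&0&0\end{bmatrix}x(k).
\]
Here $m=4>\binom32$. Every nonzero state reaches every $\eta$ with $\eta_2\neq 0$ in two steps, so (ii) of Theorem 1 holds. But (i) fails, since states with $\eta_2=0$ and $\eta_3\neq 0$ are never reached. The system is nearly controllable and uncontrollable. If the entry $1$ is replaced by a fifth input, both conditions hold. The resulting system without drift is controllable, although all its transition matrices are singular.

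\textbf{Example 3.} Let $n=3$. With drift, controllability has an algebraic criterion exactly for $m\geq 4$, and near-controllability exactly for $m\geq 5$. Without drift, both have one exactly for $m\geq 3$. In particular, none of the two-input criteria of [5] has an algebraic counterpart in dimension three.

\section{Conclusions}

For homogeneous discrete-time bilinear systems with unconstrained inputs, we have found all pairs $(n,m)$ for which controllability or near-controllability has an algebraic criterion, and have given a criterion in each such case. Every failure is traced to the planar single-input system, whose controllability is characterized by Theorem 2. It remains to find useful non-algebraic criteria below the thresholds when $n\geq 3$, and to determine the shortest horizon that can replace $4^n$ in Theorem 1.

\section{Appendix}

\textbf{Proof of Lemma 4.} We choose $s_0$ small, and then $\varepsilon$ small in terms of $s_0$. Let $|s|\leq s_0$ and $E(s)=\log\gamma(A_s,B)$. The constants in $O(\cdot)$ are absolute. We shall attach to each $s$ a frequency $\omega(s)$ which is continuous and nonconstant, but constant on every interval where $E$ is $C^2$.

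\emph{Step 1: localization.} Let $X=\{t\in\R:1/2\leq|t|\leq 2\}$. For unit vectors put
\[
\phi(x)=|x_2|+\tfrac14(|x_1|-|x_2|)^2,\qquad
w(x,y)=\frac{|y_1x_2-\varepsilon y_2x_1|}{q(x)}\cdot\frac{\phi(y)}{\phi(x)}.
\]
Then $1/\gamma$ is the supremum of the geometric means of $w$ along cycles. At $s=\varepsilon=0$, $w$ is the product of $|x_2|/\phi(x)\leq 1$ and $|y_1|\phi(y)\leq\frac14+\frac12|y_1y_2|\leq\frac12$. Each factor attains its maximum exactly at the vectors of slope $\pm1$, and is bounded away from zero at slopes in $X$.

In a cycle, replace every vector whose slope is not in $X$ by a unit vector of slope one. At $s=\varepsilon=0$, each affected value of $w$ increases by at least a fixed positive amount. By uniform continuity, it still increases for small $s$ and $\varepsilon$. So only slopes in $X$ are needed. Using the vectors $(1,t)^T$, we find that $E(s)$ is the infimum, over cycles in $X$, of the averages of
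\[
c_s(t,t')=V_s(t)-\log(1-\varepsilon t'/t),\qquad V_s(t)=\log\big(|t|+|t|^{-1}-2s\operatorname{sgn}t\big).
\]

\emph{Step 2: ground states.} The sums of $c_s-E(s)$ along finite paths in $X$ are bounded below, because any path can be closed at bounded cost. Let $\psi(t)$ be their infimum over paths of positive length ending at $t$. Then $\psi$ is Lipschitz and
\[
H(t,t'):=c_s(t,t')-E(s)+\psi(t)-\psi(t')\geq 0.
\]
Call $(t_k)\in X^{\mathbb Z}$ a \emph{ground state} if $H(t_k,t_{k+1})=0$ for all $k$. There are cycles with arbitrarily small average of $H$, and hence paths of any given length with arbitrarily small sum. By compactness, ground states exist.

In a ground state, $t_k$ minimizes $c_s(t_{k-1},\cdot)+c_s(\cdot,t_{k+1})$ on $X$. Up to a constant this function is $V_s+O(\varepsilon)$, so the minimum is interior. Writing $t_k=\sigma_ke^{y_k}$ with $\sigma_k=\pm1$, we obtain
\begin{equation}
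\frac{\sinh y_k}{\cosh y_k-s\sigma_k}=\chi\Big(\frac{t_{k+1}}{t_k}\Big)-\chi\Big(\frac{t_k}{t_{k-1}}\Big),\qquad \chi(z)=\frac{\varepsilon z}{1-\varepsilon z}. \tag{11}
\end{equation}

\emph{Step 3: ground states are balanced.} Let $(t_k)$ and $(t_k')$ be ground states. Let $h_k$ be the number of positive terms among $t_0,\ldots,t_{k-1}$, and let $h_k'$ be one plus the corresponding number for $(t_k')$. We claim that $(h_k,t_k)<(h_k',t_k')$ in lexicographic order for all $k\geq 0$.

This holds for $k=0$. If it holds for $k$, then $h_{k+1}\leq h_{k+1}'$, and only the case of equality needs attention. In that case either $t_k<t_k'$ have the same sign, or $t_k>0>t_k'$. Either way, $1/t_k>1/t_k'$. The inequality
\[
H(t_k,t_{k+1}')+H(t_k',t_{k+1})\geq H(t_k,t_{k+1})+H(t_k',t_{k+1}')
\]
simplifies to $(1/t_k-1/t_k')(t_{k+1}-t_{k+1}')\leq 0$. Hence $t_{k+1}\leq t_{k+1}'$. If these were equal, then $\ldots,t_k',t_{k+1},t_{k+2},\ldots$ would also be a ground state. Equation (11) at $k+1$ would then give $t_k=t_k'$, which is false. The claim follows.

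Shifts of ground states are ground states. So in any two blocks of equal length, taken from any ground states, the numbers of positive terms differ by at most one. In particular, positive terms have one common frequency $\omega(s)$ in all ground states.

For $\omega\in[0,1]$, let $\nu_\omega$ be the shift-invariant law of the sequence
\begin{equation}
\sigma_k=2\big(\lfloor(k+1)\omega+\theta\rfloor-\lfloor k\omega+\theta\rfloor\big)-1, \tag{12}
\end{equation}
where $\theta$ is uniform on $[0,1)$. By the Morse--Hedlund theorem [22, Sec.~2.1], a one-sided binary sequence with the above balance property has a tail of the form (12), possibly with ceilings in place of floors. By equidistribution, or by periodicity if $\omega(s)$ is rational, the blocks of signs in a ground state thus occur with the frequencies given by $\nu_{\omega(s)}$.

\emph{Step 4: the signs determine the sequence.} On $|y_k|\leq\log 2$, the left side of (11) has derivative at least $1/2$, and it vanishes at zero. The right side and its derivatives are $O(\varepsilon)$. Fix any sign sequence $\sigma$. Inverting the left side turns (11) into a fixed-point equation for a contraction of the box $\sup_k|y_k|\leq\log 2$, with constant $\kappa=O(\varepsilon)$.

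So (11) has a unique solution $t(s,\sigma)\in X^{\mathbb Z}$, and $y_k=O(\varepsilon)$. The solution commutes with the shift. By the implicit function theorem it is $C^1$ in $s$, with derivative bounded uniformly in $\sigma$. Start the iteration at zero. The zeroth entry of the $l$th iterate depends only on $s$ and $\sigma_{-l},\ldots,\sigma_l$, and it differs from $y_0$ by $O(\varepsilon\kappa^l)$.

With $t=t(s,\sigma)$, define
\[
F(s,\omega)=\int c_s(t_0,t_1)\,d\nu_\omega,\qquad
G(s,\omega)=\int\frac{-\sigma_0}{\cosh y_0-s\sigma_0}\,d\nu_\omega.
\]
Then $\partial_sF=G$, since the terms containing $\partial_sy$ cancel by (11) and shift invariance. Also $G$ is Lipschitz in $s$, uniformly in $\omega$. Moreover,
\[
F(s,\omega)-E(s)=\int H(t_0,t_1)\,d\nu_\omega\geq 0.
\]
Equality makes almost every $t(s,\sigma)$ a ground state, and so forces $\omega=\omega(s)$. Conversely, the averages of $c_s$ along a ground state tend to $E(s)$. By Step 3 and continuity in $\sigma$, they also tend to $F(s,\omega(s))$. Thus $E(s)=\min_\omega F(s,\omega)$, and $\omega(s)$ is the unique minimizer.

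\emph{Step 5: dependence on the frequency.} The block $\sigma_{-l},\ldots,\sigma_l$ in (12) is determined by the position of $\theta$ among the points $-k\omega \bmod 1$, $-l\leq k\leq l+1$. These points collide only when $\omega$ is a fraction with denominator at most $2l+1$. Between consecutive such fractions, the arcs they bound have lengths affine in $\omega$, with slopes at most $2l+1$ in modulus. So if $f$ depends only on this block, $\int f\,d\nu_\omega$ is continuous in $\omega$ and affine between these fractions. Its Lipschitz constant is at most $(2l+2)^2\sup|f|$.

By Step 4, the integrand of $G$ is $-\sigma_0/(1-s\sigma_0)+\sum_{l\geq1}f_l$, where $f_l=O(\varepsilon\kappa^{l-1})$ is such a function. The integral of the first term has slope $-2/(1-s^2)$ in $\omega$, and that of the sum has Lipschitz constant $O(\varepsilon)$. Hence
\begin{equation}
G(s,a)-G(s,b)\geq b-a\qquad(0\leq a<b\leq 1). \tag{13}
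\end{equation}
In the same way, $F$ is continuous, and $F(s,\cdot)$ is within $O(\kappa^l)$ of an affine function between consecutive fractions with denominators at most $2l+3$.

Being the unique minimizer of a continuous function, $\omega(s)$ is continuous. Since
\[
F(s,\omega)=\log 2+\omega\log(1-s)+(1-\omega)\log(1+s)+O(\varepsilon),
\]
we have $\omega(-s_0)<1/2<\omega(s_0)$ for small $\varepsilon$.

\emph{Step 6: conclusion.} Suppose that $E$ is $C^2$ near a compact interval $\Delta\subset(-s_0,s_0)$ on which $\omega$ is not constant. The function $F(\cdot,\omega(s))-E$ has a minimum at $s$, so $E'(s)=G(s,\omega(s))$ on $\Delta$. By (13), $\omega$ is therefore Lipschitz on $\Delta$, say with constant $L$.

For all large $l$, the interval $\omega(\Delta)$ contains two consecutive fractions $a<b$ with denominators at most $2l+3$. Choose $s_1,s_2\in\Delta$ so that $\omega(s_1)$ and $\omega(s_2)$ divide $[a,b]$ into three equal parts. Put $D(s)=F(s,a)-F(s,b)$. On $[a,b]$, the function $F(s_i,\cdot)$ is affine up to $O(\kappa^l)$ and is minimal at a trisection point. Hence $D(s_i)=O(\kappa^l)$. But $D'\geq b-a$ by (13), so
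\[
\frac{b-a}{3}\leq L|s_1-s_2|=O\Big(\frac{L\kappa^l}{b-a}\Big).
\]
For large $l$ this contradicts $b-a\geq(2l+3)^{-2}$.

Thus $\omega$ is constant on each component of the open set where $E$ is $C^2$. If the complement were countable, $\omega$ would take only countably many values. This is impossible for a continuous nonconstant function. $\square$

\textbf{Proof of Lemma 6.} For $n=2$, take $R=Q$ and apply Theorem 2. Let $n\geq 3$ and $K=K_1$. It suffices to make the subsystem $x(k+1)=R^{-1}(I+u(k)K)x(k)$ controllable. We reverse time, and call a product of $l\geq 1$ matrices of the form $(I+uK)^{-1}R$ a \emph{word} of length $l$. We must make the words act transitively on $\R^n_*$.

\emph{Step 1: for generic $R$ and every $l\geq n^2$, the map from inputs to words of length $l$ is a submersion at generic points.} Let $X_l$ be the Zariski closure in $GL_n(\mathbb C)$ of the set of products
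\[
\big(R^{l-1}(I+u_lK)R^{1-l}\big)\cdots\big(R(I+u_2K)R^{-1}\big)(I+u_1K).
\]
Each is $R^l$ times the inverse of a word. The $X_l$ are irreducible and increasing, and $X_{l+1}$ is the closure of $RX_lR^{-1}X_1$. So they equal one variety $X$ for all $l\geq n^2$. Then $RXR^{-1}\subseteq X$, with equality by dimension, and $XX\subseteq X$. A closed submonoid of $GL_n(\mathbb C)$ is a group. The Lie algebra of $X$ is invariant under conjugation by $R$ and contains $K$. It also contains $K^2$, since $(I+uK)(I-uK)=I-u^2K^2$.

For generic $R$, the ratios $\lambda_i/\lambda_j$, $i\neq j$, of its eigenvalues are distinct and different from one. Since $K$ is not scalar, generically it also has no zero off-diagonal entry in an eigenbasis of $R$. The Lie algebra then contains all off-diagonal matrix units in that basis, and hence $\mathfrak{sl}_n$. As $\operatorname{tr}K^2\neq 0$, we get $X=GL_n(\mathbb C)$. The map is thus dominant, which proves the assertion.

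\emph{Step 2: some special words.} Consider first the planar words, formed from $(I+uJ)^{-1}Q$. The factor $(I+uJ)^{-1}$ is $(1+u^2)^{-1/2}$ times a rotation, whose angle ranges over $(-\pi/2,\pi/2)$. Any $2\times2$ matrix is made traceless by a rotation through some angle in $[-\pi/2,\pi/2]$. Since determinants are positive, there are planar words of length two with nonreal eigenvalues, whatever the input in the right-hand factor. Taking that input large makes their modulus arbitrarily small.

Choose $\tau_1\in(0,1]$ near the last diagonal entry of $\hat Q$. Then choose successively
\[
\tau_1>a_2>\tau_2>\cdots>\tau_{n-2}>a_{n-1}>0,
\]
where $a_2$ is small and each $a_p^2$ is the modulus of such a nonreal pair. The matrix $R=Q\oplus\operatorname{diag}(\tau_{n-2},\ldots,\tau_1)$ is as near $\hat Q$ as we wish. With eigenvalues ordered by decreasing modulus, this $R$ has the following words.
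\begin{itemize}
\item For $2\leq p\leq n-1$, a word $g_p$ whose eigenvalues in positions $p$ and $p+1$ are a nonreal pair, with no other eigenvalue of that modulus.
\item A word $g_-$ whose eigenvalues of largest modulus have real part less than $-1$. Indeed, the planar system is controllable by Theorem 2, so some planar word has the eigenvalue $-2$. Its other eigenvalue is also negative, and all $\tau_i\leq 1$.
\item A word $g_+$ of the same length as $g_-$, with a simple positive dominant eigenvalue and an eigenvalue of modulus less than one. It is obtained by taking all inputs large.
\end{itemize}
Passing to suitable powers, we may assume that all lengths are at least $n^2$. The listed properties are open. Perturb $R$ to a generic matrix, and then perturb the inputs. By Step 1, these words may be assumed to lie in the interior $\cS$ of the set of all words. We may also assume that they are \emph{regular}: their eigenvalues are simple and have distinct moduli, except for conjugate pairs whose arguments are irrational multiples of $\pi$. Note that $g\cS\subseteq\cS$ for every word $g$.

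\emph{Step 3: $\cS$ is transitive on the projective space $\PP(\R^n)$.} Suppose that $y\notin\cS x$ for two points of this space. Let $C$ be the closure of $\cS x$. It misses the nonempty open set $\cS^{-1}y$. Every word maps $C$ into itself. Since $\cS$ is open, its members map $C$ into the interior of $C$. Let $p$ be the largest dimension of a subspace $V$ with $\PP(V)\subseteq C$, so that $1\leq p\leq n-1$.

Let $g\in\cS$ be regular. Write $\R^n=E_1\oplus\cdots\oplus E_r$ as the sum of its invariant lines and rotation planes, in order of decreasing modulus. Forward orbits in $\PP(E_j)$ are dense there, so $\PP(E_j)$ either misses $C$ or lies in its interior. Every forward orbit approaches some $\PP(E_j)$, so the second case occurs. Let $i$ be the last index for which it does.

A point of $\PP(E_1\oplus\cdots\oplus E_i)$ with nonzero $E_i$-component has a backward orbit approaching $\PP(E_i)$, so it lies in $C$. Hence $\PP(E_1\oplus\cdots\oplus E_i)\subseteq C$. Forward orbits show that $\PP(E_{i+1}\oplus\cdots\oplus E_r)$ misses $C$. These two facts give $\dim(E_1\oplus\cdots\oplus E_i)=p$. So the eigenvalues of $g$ in positions $p$ and $p+1$ have different moduli. The words $g_2,\ldots,g_{n-1}$ now leave only $p=1$.

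It follows that $C$ misses a hyperplane $\ker\ell$. It also follows that $g_+$ and $g_-$ have simple real dominant eigenvalues, positive and negative respectively, whose eigenlines lie in $C$. Take a generic vector $z$ whose direction is in the interior of $C$. For words $g$ of a fixed length, $\ell(gz)$ is a continuous function of the inputs that never vanishes, so it has constant sign. Hence $\ell(g_+^jz)$ and $\ell(g_-^jz)$ have the same sign for all $j$. But for large $j$ the first sign is constant and the second alternates. This contradiction proves transitivity.

\emph{Step 4: $\cS$ is transitive on $\R^n_*$.} Fix $x\neq 0$. By Step 3, openness of $\cS$ and compactness of the sphere, there is $c>0$ such that every $z\neq 0$ is mapped by a member of $\cS$ to some $\lambda x$ with $\|z\|/c\leq|\lambda|\leq c\|z\|$.

The set $\Sigma=\{\lambda:\lambda x\in\cS x\}$ is an open multiplicative semigroup. Move $x$ into an expanding subspace of $g_-$ or a contracting subspace of $g_+$, iterate, and return. This shows that $\Sigma$ has elements of modulus greater than one and less than one, and their squares are positive. An open additive subsemigroup of $\R$ with elements of both signs is all of $\R$. Taking logarithms gives $\Sigma\supseteq(0,\infty)$, so $\Sigma$ is a group.

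If $y\in\cS x$, then $\lambda x\in\cS y$ for some $\lambda\in\Sigma$, and hence $x\in\cS y$. The open sets $\cS x$ therefore partition the connected space $\R^n_*$, and each of them is the whole space. $\square$

\end{document}
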